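# Exact Distributed Max-Weight Scheduling in Interference Limited Underlay D2D Networks with Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract**—When many device-to-device (D2D) pairs reuse a cellular band, a peak limit on their total interference turns max-weight scheduling into a knapsack problem. Its data are held by different devices and change in every slot. We study $N$ pairs, up to $K$ of which may transmit together without mutual interference, under peak and average interference constraints at a fixed number of receivers. In each contention mini-slot, the access point returns one error-free bit that compares the number of contenders with a threshold. For independent fading with smooth densities, we give a protocol that never violates the peak constraints and finds the exact max-weight schedule with high probability. Under Rayleigh fading with unequal mean gains and weights, its expected number of mini-slots is polylogarithmic in $N$ and in the range of those parameters. Joined with flow control, it approaches the centralized utility up to the time spent in this many mini-slots. We also prove two converses. With only idle/success/collision feedback, even a constant fraction of the maximum sum rate can require nearly $\sqrt N$ mini-slots. With ON/OFF fading, exact scheduling can require nearly $N$ mini-slots even with threshold feedback.

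## I. Introduction

An underlay D2D network may use a licensed band as long as it protects the access point (AP). Sarikaya, Inaltekin, Alpcan and Evans [1] express this protection through an average limit and a peak limit on the aggregate interference. They show that flow control and centralized max-weight scheduling attain the optimal utility. Because collecting all channel states is expensive, they then ask what fraction $\alpha$ of the stability region can be kept by contention in mini-slots.

Their answer concerns one active pair per slot and identically distributed channels. It leaves out the peak constraint and keeps the scheduling loss as a parameter. The aggregate peak limit matters most when many pairs are active, and the problem is then of a different kind. The best schedule solves a 0–1 knapsack problem and can contain polynomially many pairs. No pair can tell from its own channel whether transmitting is safe.

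We show that fading makes this problem cheap to distribute. Our contributions are as follows.

**(a)** We give a contention protocol with one bit of threshold feedback per mini-slot whose output is always feasible. Under independent smooth fading, the output is the exact max-weight schedule with high probability. For Rayleigh fading with means and weights in a range $D$, the expected number of mini-slots is $(\ln ND)^{O(1)}$ (Theorem 1). The protocol needs a bound on the smoothness, but no channel distributions.

**(b)** Under the same assumptions, we obtain a distributed cross-layer controller that meets both interference constraints (Theorem 2). For Rayleigh fading, its contraction coefficient is $\alpha=1-\tau(\ln NDV)^{O(1)}$. Here $\tau$ is the relative length of a mini-slot and $V$ is the flow control parameter.

**(c)** We show that collision feedback cannot replace threshold feedback. Even under iid Rayleigh fading, it needs $\Omega(\sqrt N/\ln^2N)$ mini-slots for a constant fraction of the maximum sum rate (Theorem 3).

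**(d)** We show that smoothness cannot be dropped. For some independent ON/OFF channels, threshold feedback needs $\Omega(N/\ln^4N)$ mini-slots for exact scheduling (Theorem 4).

The pairs in our model are coupled only by the aggregate constraints and a limit on how many are active. We count signalling, not local computation. The exponent of the logarithm is large, so the results are statements about scaling.

## II. Related Works

The control framework of [1] and its later version [2] comes from [3]. Splitting algorithms [4] and timer schemes [5] select a single best user in few mini-slots. Constant-overhead scheduling of matchings is studied in [6]. Pricing under an aggregate interference limit is studied in [7] for continuously adjustable powers. These works do not solve a discrete scheduling problem under a hard aggregate constraint.

The closest mathematical results concern random knapsacks. The *core* of items with small reduced cost goes back to Balas and Zemel [8]. Lueker [9], Dyer and Frieze [10], and Borst, Dadush and Mikulincer [11] prove small integrality gaps for items of a common scale. In that setting, one price vector and a small core describe the optimum. Unequal path losses and backlogs remove the common scale, and the gap need not be small.

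Beier and Vöcking [12] allow unequal distributions and bound the running time of algorithms that read the whole input. Vempala, Wang and Woodruff [13] study the smoothed communication cost of linear programs. We know of no earlier polylogarithmic signalling bound for the exact optimum of a heterogeneous knapsack problem.

Several of our tools are borrowed. The outer loop is a Benders decomposition [14]. Within a group of similar pairs, we close the integrality gap with random subset sums, as in [9]–[11], using the volume argument of [15], [16]. Our count of near-optimal schedules is an isolation argument in the spirit of [12], [17]. Theorem 4 uses Behrend's convexity idea [18] and an information argument of the kind used for set disjointness under product distributions [19]. The main new step is the bound on the number of decomposition rounds in Lemma 8.

## III. System Model, Contention Protocols and Network Stability

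### A. System Model

There are $N\ge2$ pairs and $d$ protected receivers, one of which is the AP. The number $d$ is fixed, and constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $d$ unless we say otherwise.

In each slot, pair $i$ observes its rate $R_i$ and its interference gains $g_{ia}$, $1\le a\le d$. The transmit power is $P$ and the peak limit at receiver $a$ is $\nu_a$. The *size* of pair $i$ is $s_i=(s_{i0},\dots,s_{id})$, where $s_{i0}=1$ and $s_{ia}=Pg_{ia}/\nu_a$. States are independent across pairs and iid over time. We assume $\mathbb E R_i^2\le R_{\max}^2$, with $R_{\max}\ge1$.

A schedule $I\in\{0,1\}^N$ is *feasible* if

$$\sum_i I_i\le K,\qquad \sum_i I_is_{ia}\le1\quad(1\le a\le d).\tag{1}$$

Each pair in a feasible schedule transmits at its rate $R_i$. The integer $K\le N$ is arbitrary. The case $K=d=1$ is the network of [1], and $K=N$ is full spatial reuse.

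### B. Contention Protocols

**Definition 1.** In each mini-slot of a *threshold protocol*, every pair either sends a contention signal or stays silent. The AP then broadcasts one bit, which says whether the number of senders reached a threshold. The thresholds and the stopping time depend only on public information and earlier bits. A pair's actions, including its final decision $I_i$, may also depend on its own state.

Such feedback models an energy detector, with pairs using their known gains to equalize the received contention powers. Thresholds one and two give carrier sensing and collision detection. As in [1], sensing is error-free and the energy of contention signals is neglected.

If contention takes $M$ mini-slots, a fraction $\chi=(1-\tau M)^+$ of the slot remains for data.

### C. Network Stability and Smooth Fading

**Definition 2.** The *stability region* $\Lambda$ consists of the vectors $x\ge0$ for which some centralized randomized policy uses only feasible schedules and satisfies

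$$\mathbb E[I_iR_i]\ge x_i\quad\text{for all }i,\qquad \mathbb E\sum_iI_is_{ia}\le\gamma_a\quad(1\le a\le d).$$

Max-weight control solves, in every slot,

$$W^*=\max_{I\text{ feasible}}\ \sum_iI_i\,(v_i-Z\cdot s_i).\tag{2}$$

The *value* $v_i=q_iR_i$ is private, with $q_i$ a queue weight. The vector $Z\ge0$ is public, with $Z_0=0$.

**Definition 3.** Let $0<\eta\le N^{-2}$. Let $L\ge\ln(1/\eta)$ be an integer larger than a suitable constant depending on $d$. The data are *$(L,\eta)$-smooth* if, for every $i$, the law of $(\ln v_i,\ln s_{i1},\dots,\ln s_{id})$ is within total variation distance $\eta$ of a positive density $p_i$ such that

- $|\ln p_i(z)-\ln p_i(z')|\le L\|z-z'\|_\infty$ for all $z,z'\in\mathbb R^{d+1}$, and
- $p_i$ has mass at most $\eta$ outside $[-L/2,L/2]^{d+1}$.

The laws may differ between pairs, and the coordinates of one pair may be dependent.

**Lemma 1.** Let $R_i=\ln(1+h_i)$. Suppose all $h_i$ and $s_{ia}$, $a\ge1$, are independent exponential variables with means in $[1/D,D]$, and $q_i\in[1,D]$, where $D\ge2$. For every $\eta\le N^{-2}$, the data are $(L,\eta)$-smooth with $L=O(\ln^2(D/\eta))$.

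*Proof:* See Appendix A. ∎

## IV. Channel-Aware Distributed Max-Weight Scheduling

We group pairs of nearly equal size. Within a group, a price and a short list of exceptions will describe the optimum for any budget. An outer loop divides the capacity among the groups.

### A. Reports, Columns and Prices

Let $\zeta=2^{-C_0L}$, where $C_0$ is a large integer depending on $d$. Each pair caps its data at $e^{3L}$. It rounds its value down and its sizes up to multiples of $\zeta$, obtaining its *report* $(w_i,u_i)$. Let $\hat W$ be the optimum of (2) for the reports. A schedule that is feasible for the reports satisfies (1), and its true weight is at least its reported weight.

Put

$$\theta=1/L,\qquad \sigma_k=e^{k\theta},\qquad m=L^9.$$

Pair $i$ is in *row* $k$ if $\sigma_k\le w_i<\sigma_{k+1}$. Its *column* is given by the corresponding indices of $u_{i1},\dots,u_{id}$. A *cell* is one row of one column. The *window* is $[e^{-L},e^L)^{d+1}$. It contains $J=O(L^{2d})$ columns and $O(L^2)$ rows.

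Fix a column $B$, and suppose all reports are in the window. Its lower corner $b$, with $b_0=1$, satisfies $b\le u_i\le e^\theta b$ for $i\in B$. For $y\in[0,1]^B$, write $w(y)=\sum y_iw_i$ and $u(y)=\sum y_iu_i$. For a *budget* $c\in\mathbb Z_+\times\mathbb R_+^d$, let

$$f_B(c)=\max\{w(I):I\in\{0,1\}^B,\ u(I)\le c\}.$$

We omit $B$ when it is clear. For $\lambda\in\mathbb R_+^{d+1}$, define

$$r_i(\lambda)=w_i-\lambda\cdot u_i,\qquad I_i^\lambda=\mathbf 1\{r_i(\lambda)>0\},\qquad \Psi_\lambda(c)=\lambda\cdot c+\sum_{i\in B}r_i(\lambda)^+.$$

Expanding these definitions gives

$$\Psi_\lambda(c)-w(y)=\sum_{i\in B}|r_i(\lambda)|\,|y_i-I_i^\lambda|+\lambda\cdot(c-u(y)).\tag{3}$$

A *price for* a real vector $c\ge0$ is a minimizer of $\Psi_\lambda(c)$ over $\lambda\ge0$ that is a vertex of the epigraph. By duality, the minimum equals $\max\{w(y):y\in[0,1]^B,\ u(y)\le c\}$.

If the price is zero, the whole column fits in $c$. A nonzero price has $r_i(\lambda)=0$ for some $i$, since otherwise $\Psi_\lambda(c)$ is locally affine along the ray through $\lambda$.

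Set $\|\lambda\|=\sum_a|\lambda_a|b_a$, and say that $\lambda$ is in row $k$ if $\sigma_k\le\|\lambda\|<\sigma_{k+1}$. Nonzero prices therefore lie within one row of the window. For $\lambda$ in row $k$ we have $\sigma_k\le\lambda\cdot u_i<\sigma_{k+2}$. Hence, for a pair in row $k'$,

$$r_i(\lambda)\ge\tfrac12\theta\sigma_k\ \text{ if }k'\ge k+3,\qquad r_i(\lambda)\le-\tfrac12\theta\sigma_k\ \text{ if }k'\le k-3.\tag{4}$$

The pair is *near* $\lambda$ if $|k'-k|\le3$, and *far* otherwise.

**Definition 4.** Pair $i$ is *sheltered* if its column has at least $m$ pairs $j$ with $u_j\le u_i$ in the row just above it, and at least $m$ pairs with $u_j\ge u_i$ in the row just below it. Otherwise it is *exposed*.

For $\lambda$ in row $k$, the *core* consists of the exposed pairs of $B$ and the $m$ near pairs with the smallest $|r_i(\lambda)|$. If there are fewer than $m$ near pairs, it contains all of them. We also define:

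- $\Delta_\lambda$ is the smaller of $m\theta\sigma_k/2$ and the $m$th smallest $|r_i(\lambda)|$ among near pairs. The latter is infinite if there are fewer than $m$.
- $f^\lambda(c)$ is the best value of a schedule that fits in $c$ and agrees with $I^\lambda$ outside the core. It is $-\infty$ if there is no such schedule.

**Lemma 2.** Let $\lambda$ be in row $k$ and let $c$ be any budget. If an optimal schedule for $c$ differs from $I^\lambda$ at a sheltered far pair, then $\Psi_\lambda(c)-f(c)\ge m\theta\sigma_k/2$. Consequently,

$$f^\lambda(c)\le f(c)\le\max\{f^\lambda(c),\ \Psi_\lambda(c)-\Delta_\lambda\}.\tag{5}$$

*Proof:* Suppose the optimal schedule contains a sheltered pair from a row at most $k-4$. It then contains the $m$ pairs of no larger size in the next row, since otherwise an exchange would improve it. By (4), each of them contributes at least $\theta\sigma_k/2$ to (3). Omitting a sheltered pair from a row at least $k+4$ is symmetric.

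An optimal schedule either agrees with $I^\lambda$ outside the core, or differs at a sheltered far pair, or differs at a near pair with $|r_i(\lambda)|\ge\Delta_\lambda$. This gives (5). ∎

### B. Contention Resolution Phase

Each of the following operations takes $L^{O(1)}$ mini-slots, since $\ln N\le L$.

1. *Sums.* Binary search on the threshold counts the pairs with any locally known property. Counting bit by bit gives the sum of their reports.
2. *Revealing a pair.* Among the pairs with a given property, binary search finds the one with the smallest key of $L^{O(1)}$ bits. Ties are broken by index. That pair then sends its report.
3. *Prices.* We minimize $t+\lambda\cdot c$ subject to $\lambda\ge0$ and $t\ge w(I)-\lambda\cdot u(I)$ for all $I\in\{0,1\}^B$. The sums $w(I^\lambda)$ and $u(I^\lambda)$ provide a separation oracle. The ellipsoid method finds an optimal vertex of a pointed rational polyhedron from such an oracle [20, Ch. 6]. The number and length of its queries are polynomial in the dimension and in the bit lengths of the objective and of one inequality, which here are $O(L)$.

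To find the exposed pairs, we build a list in each cell. An unlisted pair $i$ is eligible if fewer than $m$ listed pairs have $u_j\le u_i$. We repeatedly reveal the eligible pair of lexicographically smallest size, until none remains.

For any vector $u$, the cell has $m$ pairs of size at most $u$ exactly when the final list does. A second list is built with all orders reversed. Every pair can now tell whether it is exposed, and the exposed pairs are revealed.

An *allocation* is a family of budgets $(c_B)$ with $\sum_Bc_{B0}=K$ and $\sum_Bc_{Ba}\le1$ for $a\ge1$. All devices perform the computations below on public data, with a common rule for ties.

**Algorithm 1: Contention resolution**

1. If some report is outside the window, go to step 5. Otherwise, in each column, reveal the exposed pairs and compute the total value and size. Initialize $\bar f_B$ as the constant function equal to the total value.
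2. Among allocations with entries in $\zeta\mathbb Z$, choose one that maximizes $\sum_B[\bar f_B(c_B)-Z\cdot c_B]$.
3. In each column, find a price $\lambda$ for $c_B$.
   - If $\lambda=0$, let $I_B$ be the whole column.
   - Otherwise reveal the core and compute $w(I^\lambda)$ and $u(I^\lambda)$. This makes $f^\lambda$, $\Psi_\lambda$ and $\Delta_\lambda$ public. If $f^\lambda(c_B)<\Psi_\lambda(c_B)-\Delta_\lambda$, go to step 5. If not, let $I_B$ attain $f^\lambda(c_B)$, which equals $f_B(c_B)$ by (5).
4. If $\bar f_B(c_B)=f_B(c_B)$ for all $B$, stop and use the schedule $(I_B)$. Otherwise, in each column with a nonzero price, round the upper bound in (5) down to a multiple of $\zeta$, and replace $\bar f_B$ by its minimum with this function. Return to step 2.
5. All pairs send their reports in turn, and an optimal schedule for the reports is used. This step is also entered if steps 1–4 have used $N$ mini-slots.

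### C. Performance Analysis

**Theorem 1.** For every channel realization, Algorithm 1 stops within $O(NL)$ mini-slots and returns a feasible schedule of reported weight $\hat W$. If the data are independent across pairs and $(L,\eta)$-smooth, then for all $K$ and $Z$,

$$\mathbb E M\le L^C,\qquad \mathbb P(\text{the schedule attains }W^*)\ge1-O(N\eta),$$

where $C$ depends only on $d$.

*Proof:* See Appendix B. ∎

Taking $\eta=N^{-2}$ in Lemma 1 gives contribution (a). For control we also need to account for the dependence between the length of contention and the weight of the schedule.

**Lemma 3.** The constant $C$ can be chosen so that the following also holds. If the data are independent and $(L,\eta)$-smooth and $\alpha=1-\tau L^C>0$, then for every $H\ge1$,

$$\mathbb E[\chi\hat W]\ge\alpha\,\mathbb E\min(W^*,H)-1-O(HN\eta).$$

*Proof:* See Appendix C. ∎

## V. Control of Underlay D2D Networks with Distributed Scheduling

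### A. Problem Formulation

Each pair has an unlimited supply of data and admits $A_i(t)\le A_{\max}$ in slot $t$. Its utility $U_i$ is increasing, concave and continuously differentiable on $[0,A_{\max}]$, with $U_i(0)=0$. The benchmark is the centralized optimum with no signalling cost,

$$U^*=\sup\Big\{\sum_iU_i(x_i):x\in\Lambda\cap[0,A_{\max}]^N\Big\}.$$

### B. Queue Dynamics

The real and virtual queues start at zero and evolve as

$$Q_i(t+1)=[Q_i(t)-\chi I_iR_i]^++A_i(t),\qquad Z_a(t+1)=\Big[Z_a(t)-\gamma_a+\chi\sum_iI_iu_{ia}\Big]^+$$

for $1\le a\le d$. Both $M$ and the reported size of the schedule are public at the end of contention. Every pair can therefore update $Z$ without further signalling.

### C. Dynamic Control

**(1) Flow control.** Pair $i$ chooses $A_i(t)\in[0,A_{\max}]$ to maximize $VU_i(A)-Q_i(t)A$, where $V>0$.

**(2) Scheduling.** The pairs run Algorithm 1 with $q_i=Q_i(t)+1$ and $Z=Z(t)$.

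Define

$$q_{\max}=1+A_{\max}+V\max_iU_i'(0),\qquad H=(Nq_{\max}R_{\max})^2,\qquad \eta=\frac1{NH}.$$

**Theorem 2.** Suppose the data are $(L,\eta)$-smooth for all $q\in[1,q_{\max}]^N$, and $\alpha=1-\tau L^C>0$. Then (1) holds in every slot, $Q_i(t)+1\le q_{\max}$ for all $t$, and the long-run expected average interference at receiver $a$ is at most $\gamma_a$. Moreover,

$$\liminf_{T\to\infty}\sum_iU_i\Big(\frac1T\sum_{t<T}\mathbb EA_i(t)\Big)\ge\alpha U^*-\frac{B_1}{V},$$

where $B_1$ depends on the network but not on $V$. For the Rayleigh channels of Lemma 1, one can take $L=O(\ln^2(NDq_{\max}))$.

*Proof:* See Appendix D. ∎

## VI. Limits of Distributed Scheduling

In this section $d=1$, $K=N$ and $\gamma_1\ge1$, so only the peak constraint matters. Protocols may know the distributions and use private and public randomness. They must be feasible with probability one. We do not subtract contention time from their rates.

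**Theorem 3.** Let $R_i=\ln(1+h_i)$, with all $h_i$ and $s_{i1}$ independent unit exponentials. Suppose each mini-slot reports only idle, collision or success, where a success may deliver the sender's identity and $O(\ln N)$ bits. Then

$$\mathbb E\sum_iI_iR_i=O\big((1+\mathbb EM)\ln^2N\big),$$

whereas $\Lambda$ contains a point with sum rate $\Omega(\sqrt N)$.

**Theorem 4.** Let $N=k2^k$ with $k$ large. There is a network with fixed interference gains and independent ON/OFF rates in which every threshold protocol attaining a fraction $1-1/(20kN)$ of the maximum expected sum rate has $\mathbb EM=\Omega(N/\ln^4N)$.

*Proofs:* See Appendix E. ∎

## VII. Conclusion

Under independent smooth fading, a short sequence of threshold bits from the AP suffices to implement max-weight scheduling with hard aggregate interference constraints. For Rayleigh fading its expected length is polylogarithmic. The overhead can become polynomial if either smoothness or threshold feedback is removed. It remains open to find the best exponent of the logarithm, to allow noisy feedback, and to include general conflict graphs among the pairs.

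## Appendix A: Proof of Lemma 1

Each logarithmic coordinate $z$ is an increasing function of a unit exponential $E$. Let $p$ be the density of $z$.

- For $z=\ln s_{ia}$, we have $p=Ee^{-E}$ and $(\ln p)'=1-E$.
- For $z=\ln(q_iR_i)$, we have $p=\kappa Ee^{-E}$ and $(\ln p)'=1+R_i-\kappa E$, where $\kappa=R_i/(1-e^{-R_i})\le1+R_i$.

Put $\epsilon=\eta/(10d+10)$, $\ell=\ln(1/\epsilon)$ and $L_1=(1+\ell)(1+\ln(1+D\ell))$. The interval on which $\epsilon\le E\le\ell$ has probability at least $1-2\epsilon$. On it, $|z|=O(\ln(D/\epsilon))$ and $|(\ln p)'|\le L_1$. At its endpoints, $p\le L_1\epsilon$.

Continue $p$ beyond the endpoints by exponential decay at rate $L_1$. The new tails have total mass at most $2\epsilon$. After normalization, the law has moved by at most $5\epsilon$ in total variation and has tail mass at most $3\epsilon$. The product over the $d+1$ coordinates satisfies Definition 3 with $L=O(\ln^2(D/\eta))$. ∎

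## Appendix B: Proof of Theorem 1

### 1) Correctness

For an allocation, put $F(c)=\sum_B[f_B(c_B)-Z\cdot c_B]$. Optimal column schedules for $c$ together form a feasible schedule of reported weight at least $F(c)$. Hence $F(c)\le\hat W$.

By Lemma 2, $\bar f_B\ge f_B$ at all times, because $f_B$ takes values in $\zeta\mathbb Z$. An optimal schedule gives an allocation allowed in step 2, once any unused part of $K$ is assigned to some column. So the maximum in step 2 is at least $\hat W$.

Define the *error* of a round as $\mathrm{err}=\sum_B[\bar f_B(c_B)-f_B(c_B)]$. Then

$$F(c)\ge\hat W-\mathrm{err}.\tag{6}$$

Stopping in step 4 is therefore correct. Step 5 is correct and takes $O(NL)$ mini-slots. This proves the first assertion.

From now on the data have the densities $p_i$. They can be coupled with the original data except with probability $N\eta$. We use $e^{-L}\le\eta$ and $N\le e^{L/2}$. We also ignore the cutoff at $N$ mini-slots, since it increases the cost by a factor of at most $O(L)$.

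### 2) Counting estimates

When working in one column, we rescale so that $b=\mathbf 1$. The last $d$ size coordinates then lie in $S=[1,e^\theta)^d$. Let $n_k$ be the expected number of unrounded points in the cell of row $k$, and put

$$\psi_k=\frac{1+n_k}{\theta\sigma_k},\qquad \Gamma_k=\frac{L^8}{\psi_k}\le L^8\theta\sigma_k.$$

On any bounded number of consecutive cells, each pair's density varies by at most a constant factor. Near row $k$, the sum of the densities is thus $\Theta(n_k/(\theta\sigma_k|S|))$. In particular, $n_{k'}=\Theta(n_k)$ and $\psi_{k'}=\Theta(\psi_k)$ when $|k-k'|=O(1)$.

**Lemma 4.** With probability $1-O(N\eta)$, all reports are in the window, and the following hold in every column and every row $k$ within one row of the window.

(i) The cell has $O(n_k+L)$ pairs. For all $\lambda$ and $\beta\ge0$, at most $O(\beta\psi_k+L)$ pairs within three rows of $k$ have $|r_i(\lambda)|\le\beta$.

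(ii) If $\lambda,\lambda'$ are in row $k$ and exactly $\omega$ pairs have $r_i(\lambda)r_i(\lambda')<0$, then $\psi_k\|\lambda-\lambda'\|=O(L(\omega+L))$.

(iii) The cell has $O(mL^d)$ exposed or listed pairs.

(iv) $\Delta_\lambda\ge2\Gamma_k$ for every $\lambda$ in row $k$.

*Proof:* In the original coordinates, consider sets $X\subset[e^{-2L},e^{2L}]^{d+1}$ that are intersections of at most $2d+4$ open or closed half-spaces. Let $n(X)$ be the expected number of unrounded points in $X$.

The $\zeta$-neighborhood of the boundary of $X$ has volume $e^{O(L)}\zeta$, and the densities there are $e^{O(L)}$. For large $C_0$, rounding therefore changes the expected count by at most one.

The reports lie on a grid of $e^{O(L)}$ points, on which these sets have $e^{O(L)}$ distinct traces. By Chernoff's inequality and a union bound, with probability $1-e^{-L}$ the number of reports in every such $X$ satisfies

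$$\tfrac12n(X)-O(L)\le\#X\le2n(X)+O(L).\tag{7}$$

The window condition fails with probability at most $N\eta$. Part (i) follows from (7), since the slab $|r(\lambda)|\le\beta$ has volume at most $2\beta|S|$.

For (ii), write $a=\lambda-\lambda'$ and let $U$ be uniform on $S$. The quantity $\mathbb E|a\cdot(1,U)|$ is at least $\theta|a_j|/4$ for each $j\ge1$. It is also at least $|a_0|-2\sum_{j\ge1}|a_j|$. It is therefore $\Omega(\theta\|a\|)$.

The region between the two hyperplanes is a union of two sets covered by (7). It lies in rows $k$ and $k+1$ and has volume $\Omega(\theta\|a\||S|)$. Hence $n_k\|a\|/\sigma_k=O(\omega+L)$. Since $\|a\|\le4\sigma_k$, part (ii) follows.

For (iii), call a pair *low* if its own row or an adjacent row has fewer than $m$ pairs that are strictly smaller in all $d$ size coordinates. Let $\varphi\in[0,1]^d$ be its relative position in $S$. By (7), $n_k\prod_a\varphi_a=O(m)$.

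Round each $\varphi_a$ up to a power of two in $[2^{-L},1]$. The resulting corner box has relative volume at most $\max(2^d\prod_a\varphi_a,2^{-L})$, so it holds $O(m)$ pairs of the cell. There are $(L+1)^d$ possible boxes, and hence $O(mL^d)$ low pairs. The same bound holds for *high* pairs, defined symmetrically.

Every exposed pair is low or high. Every pair on the first list is low: when it was listed, each strictly smaller pair in its cell was already listed or ineligible, and $m$ such pairs would have made it ineligible. The second list is symmetric.

For (iv), part (i) shows that only $O(L^8)<m$ near pairs have $|r_i(\lambda)|\le2\Gamma_k$. Also $m\theta\sigma_k/2\ge2\Gamma_k$. ∎

### 3) The integrality gap in a column

The next lemma is a form of the random subset sum theorem [15], [16]. We include a proof of the version we need.

**Lemma 5.** Let $X_1,\dots,X_q$ be independent vectors in $\mathbb R^d$ with densities at least $\kappa$ on $[-2,2]^d$, and let $0<\epsilon<1$. Except with probability $(2/\epsilon^2)^de^{-\kappa q/2}$, every point of $[-1,1]^d$ is within $2\epsilon$ of a subset sum in the maximum norm.

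*Proof:* Let $Y_0=[-\epsilon,\epsilon]^d$ and $Y_j=Y_{j-1}\cup((Y_{j-1}+X_j)\cap[-1,1]^d)$. Every point of $Y_j$ is within $\epsilon$ of a subset sum. Let $a_j=2^{-d}|Y_j|$.

Given the past, with $a_{j-1}=a$, the increment $\xi=a_j-a$ is at most $a$. By Fubini's theorem, its mean is at least $\kappa a(1-a)$. Since $1/a-1/(a+\xi)\ge\xi/(2a^2)$, the mean of $1/a_j-1$ contracts by the factor $1-\kappa/2$ at each step. Hence $\mathbb E(1-a_q)\le\epsilon^{-d}e^{-\kappa q/2}$.

A point farther than $\epsilon$ from $Y_q$ forces $1-a_q\ge(\epsilon/2)^d$. Markov's inequality finishes the proof. ∎

**Lemma 6.** With probability $1-O(N\eta)$, the following holds in all columns. Let $c\ge0$ be real, with a nonzero price $\lambda$ in row $k$. Let $c'$ be obtained by rounding $c_0$ up or down to an integer. Then

$$f(c')\ge\Psi_\lambda(c')-\Gamma_k.\tag{8}$$

*Proof:* Let $y$ be a basic optimal fractional solution for $c$. It has at most $d+1$ fractional entries. By (3), it agrees with $I^\lambda$ wherever $r_i(\lambda)\ne0$, and $\lambda\cdot(c-u(y))=0$.

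The schedule $I^0=\lfloor y\rfloor$ fits in $c'$, and (3) gives $\Psi_\lambda(c')-w(I^0)=O(\sigma_k)$. If $1+n_k<L^5$, then $\Gamma_k\ge L^2\sigma_k$, and we are done.

Otherwise put $\beta=L^4/\psi_k$, so that $e^{-2L}\le\beta\le\theta\sigma_k/L$. Fix an $e^{-3L}$-net of the vectors in row $k$, of size $e^{O(L)}$. For a net point $\tilde\lambda$, consider the slabs

$$X^\pm=\{(v,s):\ s_a\in[1+\theta/4,\,1+3\theta/4]\text{ for }a\ge1,\ \ \beta\le\pm(v-\tilde\lambda\cdot s)\le2\beta\}.$$

Each holds $\Theta(L^4)$ unrounded points, except with probability $e^{-\Omega(L^4)}$. Condition on which pairs lie in each slab. Their sizes remain independent, with densities within constant factors of uniform on the inner cube.

A *swap* adds one pair of $X^-$ and removes one pair of $X^+$. Choose, by index, $8(2d+5)L$ groups of $L^2$ swaps, all disjoint. Reserve $d+2$ further pairs of $X^-$.

The size change of a swap, multiplied by $8/\theta$, has density $\Omega(1)$ on $[-2,2]^d$. Apply Lemma 5 to each group with $\epsilon=e^{-3L}$. Adding the groups, every change in $[-2d-5,2d+5]^d$ can be realized by the reports to within $e^{-2L}$. The failure probability is $e^{O(L)-\Omega(L^2)}$, which allows a union bound over all columns, rows and net points.

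Now take a net point within $e^{-3L}$ of $\lambda$. The reports of the slab pairs lie in the column and satisfy $\beta/2\le\pm r_i(\lambda)\le3\beta$. Thus $I^0$ contains the pairs of $X^+$ and none of $X^-$.

If $\lambda_0>0$, then $\sum_iy_i=c_0$, and we add at most $d+2$ reserved pairs to bring the count to $c_0'$. In either case, we then use swaps to obtain a schedule $I$ with

$$0\le u_a(y)-u_a(I)\le2e^{-2L}\qquad(1\le a\le d).$$

This schedule fits in $c'$. By (3),

$$\Psi_\lambda(c')-w(I)\le O(L^3\beta)+4e^{-2L}\sigma_k=O(L^7/\psi_k)\le\Gamma_k.\qquad∎$$

Let $\mathcal E$ be the event on which the conclusions of Lemmas 4 and 6 hold. On $\mathcal E$ we have $f_B(c_B)>\Psi_\lambda(c_B)-\Delta_\lambda$ at every nonzero price. By (5), step 3 then never exits to step 5.

### 4) Near-optimal schedules

Let $\rho=L^{3d+12}$ and $\delta\ge\zeta$. A pair in row $k$ is *$\delta$-coarse* if $1/\psi_k\ge\rho\delta$, or if it is exposed and $\theta\sigma_k\ge\rho\delta$.

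Consider the schedules that are feasible for the reports and have reported weight at least $\hat W-\delta$. Their restrictions to the $\delta$-coarse pairs are called *patterns*. Let $\Pi_\delta$ be the number of patterns.

Let $\mathcal F$ be generated by the unrounded sizes and the rows of all pairs. It determines feasibility, exposure and coarseness. Let $\mathcal E_0\in\mathcal F$ be the event that the window condition, the cell count in Lemma 4(i), and Lemma 4(iii) hold. Then $\mathcal E\subset\mathcal E_0$.

**Lemma 7.** On $\mathcal E_0$, $\mathbb E[\Pi_\delta\mid\mathcal F]=O(1)$.

*Proof:* A family of binary vectors *shatters* a set $T$ if its restrictions to $T$ take all $2^{|T|}$ values. Pajor's lemma [21] states that a family shatters at least as many sets as it has members.

Fix a set $T$ of coarse pairs, and condition also on the values outside $T$. Suppose the patterns shatter $T$. Then, for each $i\in T$, the best schedule avoiding $T$ and the best schedule meeting $T$ only in $i$ differ in weight by at most $\delta$. This confines $w_i$ to an interval of length $2\delta$ that does not depend on the values in $T$.

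Given $\mathcal F$, the values are independent, and a value in row $k_i$ has density $O(1/(\theta\sigma_{k_i}))$. Since $\delta\ge\zeta$, summing over $T$ gives

$$\mathbb E[\Pi_\delta\mid\mathcal F]\le\prod_{i\text{ coarse}}\Big(1+O\Big(\frac{\delta}{\theta\sigma_{k_i}}\Big)\Big).$$

In a cell with $1/\psi_k\ge\rho\delta$, the terms $\delta/(\theta\sigma_k)$ sum to $O(L\delta\psi_k)=O(L/\rho)$. In any other cell, those of the coarse pairs sum to $O(mL^d/\rho)$. There are $O(L^{2d+2})$ cells, so the product is $O(1)$. ∎

### 5) The number of rounds

**Lemma 8.** On $\mathcal E$, the number of rounds is at most $1+L^{O(1)}\sum_\delta\Pi_\delta$, where $\delta$ runs over the $O(L)$ numbers $2^j\zeta$ in $[\zeta,2Ne^L]$.

*Proof:* A round that does not stop has error in $[\zeta,Ne^L]$. We give it a *type*, which consists of:

- the $\delta$ with $\delta/2<\mathrm{err}\le\delta$;
- the pattern of its schedule, which is defined by (6);
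- a column with error at least $\delta/(2J)$;
- the row $k$ and the support of the price in that column.

This price is nonzero, since a column with zero price has zero error. There are at most $L^{O(1)}\sum_\delta\Pi_\delta$ types.

We show that the prices of rounds of one type lie in a small ball and are well separated. Take two such rounds, with allocations $c$ and then $c'$.

*Step 1: averaging cannot gain much.* In each column, let $\bar c=(c_B+c_B')/2$. Let $c^+$ and $c^-$ be obtained by rounding $\bar c_0$ up and down. Define

$$G_B=f(c^+)+f(c^-)-f(c_B)-f(c_B').$$

Let $\mu$ be a price for $\bar c$. Write $\Gamma(\mu)$ for the $\Gamma$ of its row, with $\Gamma(0)=0$. Since $c^++c^-=c_B+c_B'$, inequality (8) gives

$$G_B\ge(\Psi_\mu-f)(c_B)+(\Psi_\mu-f)(c_B')-2\Gamma(\mu).\tag{9}$$

This also holds for $\mu=0$, when the whole column fits in $c^\pm$.

We claim that $G_B\ge-L^{O(1)}\delta$ in every column. This follows from (9) if $\mu=0$. Otherwise, recall that the two schedules differ only at pairs that are not coarse. There are three cases.

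- They differ at a sheltered pair far from $\mu$. One of them differs from $I^\mu$ there, so Lemma 2 and (9) give $G_B\ge0$.
- They differ at a pair near $\mu$. That pair is not coarse, so $\Gamma(\mu)=O(L^8\rho\delta)$, and (9) proves the claim.
- All pairs at which they differ are exposed. Each then has value at most $2L\rho\delta$. Fix their common part and optimize fractionally over the differing pairs with capacity $\bar c$. The average of the two schedules is feasible for this program. Rounding down a basic optimum loses at most $d+1$ pairs and gives a schedule that fits in both $c^+$ and $c^-$. So $G_B\ge-O(L\rho\delta)$.

Both allocations have total count $K$, so $\bar c_0$ is nonintegral in an even number of columns. Round up in half of these columns and down in the others, and then make the opposite choices. This gives two allocations, each with $F\le\hat W$. By (6), $\sum_BG_B\le2\delta$. Together with the claim, this yields

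$$G_B\le L^{O(1)}\delta\quad\text{in every column}.\tag{10}$$

*Step 2: the prices are close.* From now on we work in the column of the type. Let $\lambda,\lambda'$ be the two prices and $y,y'$ optimal fractional solutions. Put $\psi=\psi_k$ and $\xi=\|\lambda-\lambda'\|$.

Let $\omega$ be the number of pairs with $r_i(\lambda)r_i(\lambda')<0$, and let $\Sigma$ be the sum of $|r_i(\mu)|$ over them. These pairs lie in rows $k$ and $k+1$, and each has $\{y_i,y_i'\}=\{0,1\}$. Since $f(c_B)\le w(y)$ and $f(c_B')\le w(y')$, equations (3) and (9) give

$$G_B\ge\Sigma-2\Gamma(\mu).$$

Suppose $\omega\ge8L^8$. By Lemma 4(i), at least half of these pairs have $|r_i(\mu)|=\Omega(\omega/\psi)$. Hence $\Sigma=\Omega(\omega^2/\psi)$.

We also have $\Sigma\ge4\Gamma(\mu)$. This is trivial for $\mu=0$. If $\mu$ is within three rows of $k$, it holds because $\Gamma(\mu)=O(L^8/\psi)$. If $\mu$ is in any other row $k'$, then (4) gives $\Sigma\ge4L^8\theta\sigma_{k'}\ge4\Gamma(\mu)$.

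Thus either $\omega<8L^8$ or $G_B=\Omega(\omega^2/\psi)$. By (10) and Lemma 4(ii),

$$\xi\psi\le L^{O(1)}\sqrt{1+\delta\psi}.\tag{11}$$

*Step 3: the prices are separated.* In the later round, $\bar f_B$ is at most the upper bound (5) for $\lambda$, but it exceeds $f(c_B')$ by at least $\delta/(2J)$. Since $f^\lambda\le f$,

$$\Psi_\lambda(c_B')-\Delta_\lambda\ge f(c_B')+\frac{\delta}{2J}.$$

Now $\Delta_\lambda\ge2\Gamma_k$, and (8) gives $f(c_B')\ge w(y')-\Gamma_k$. Therefore

$$\Psi_\lambda(c_B')-w(y')\ge\Gamma_k+\frac{\delta}{2J}.$$

Expand the left side by (3). The last term vanishes because $\lambda$ and $\lambda'$ have the same support. A pair contributes only if $r_i(\lambda)r_i(\lambda')\le0$. It then lies in row $k$ or $k+1$ and has $|r_i(\lambda)|\le2\xi$. By Lemma 4(i), the left side is $O(\xi(\xi\psi+L))$. Hence

$$\xi\psi\,(\xi\psi+L)=\Omega(L^8+\delta\psi/J).$$

This forces $\xi\psi\ge L$, and so

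$$\xi\psi\ge L^{-O(1)}\sqrt{1+\delta\psi}.\tag{12}$$

By (11) and (12), the prices of one type form a set in $\mathbb R^{d+1}$ whose diameter is at most $L^{O(1)}$ times its minimum distance. Comparing volumes, the type has at most $L^{O(1)}$ rounds. ∎

### 6) Completion of the proof

On $\mathcal E$, step 1 and each round take $L^{O(1)}$ mini-slots. Lemmas 7 and 8 give

$$\mathbb E[M\mathbf 1_{\mathcal E}\mid\mathcal F]\le L^{C_1}\tag{13}$$

for a constant $C_1$. The complement of $\mathcal E$ and the failure of the coupling add $O(N\eta)\cdot O(NL)=O(L)$ to the mean. This proves $\mathbb EM\le L^C$.

It remains to remove the rounding. Let $\phi(v,s)$ be the optimum of (2) using only pairs with $v_i\le e^L$, so that $0\le\phi\le Ne^L$. Let $s'$ be obtained by multiplying the last $d$ coordinates of every size by $1+\zeta e^L$.

By smoothness, the laws of $(v,s)$ and $(v,s')$ differ by $e^{O(L)}\zeta$ in total variation. The nonnegative variable $\phi(v,s)-\phi(v,s')$ therefore has mean at most $e^{O(L)}\zeta$.

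When all data lie in $[e^{-L/2},e^{L/2}]$, we have $W^*=\phi(v,s)$ and $\hat W\ge\phi(v,s')-N\zeta$. For large $C_0$, Markov's inequality gives

$$\mathbb P(W^*-\hat W>e^{-3L})=O(N\eta).\tag{14}$$

Suppose $W^*-\hat W\le e^{-3L}$ but the output is not optimal. Then, for some $i$, the best true weights with $I_i=0$ and with $I_i=1$ differ by at most $e^{-3L}$. Given all other data, this confines $v_i$ to an interval of length $2e^{-3L}$. Its conditional density above $e^{-L}$ is $O(Le^L)$. A union bound gives probability $O(NLe^{-2L})+N\eta=O(N\eta)$. ∎

## Appendix C: Proof of Lemma 3

Write $X_H=\min(X,H)$. We bound $\mathbb E[\chi\hat W_H]$ from below. All variables compared are at most $H$, so we may use the densities $p_i$ at a cost of $O(HN\eta)$.

On $\mathcal E_0$, a pair in row $k$ has $\sigma_k\le v_i\le\sigma_{k+2}$. Let $W^+$ be the optimum with each value replaced by this upper bound. It is $\mathcal F$-measurable and satisfies $W^*\le W^+\le W'$, where $W'$ is the optimum with values $e^{2\theta}v_i$. By (13),

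$$\mathbb E[M\mathbf 1_{\mathcal E}W_H^*]\le L^{C_1}\,\mathbb EW'_H.$$

The density $p_i'$ of the scaled data is at most $e^2p_i<8p_i$. Hence $p_i=\frac18p_i'+\frac78p_i''$ for some density $p_i''$.

Draw scaled data and give each pair one of eight colors uniformly at random. Keep the data of the first color and redraw the rest from $p_i''$. The result has the unscaled law, and the first color class of the scaled optimum is feasible for it. Every pair in that optimum has nonnegative weight. Subadditivity of $\min(\cdot,H)$ and symmetry among the colors therefore give $\mathbb EW'_H\le8\,\mathbb EW^*_H$.

Finally, $1-\chi\le\tau M\mathbf 1_{\mathcal E}+\mathbf 1_{\mathcal E^c}$ and $0\le\hat W\le W^*$. Together with (14), this gives

$$\mathbb E[\chi\hat W_H]\ge(1-8\tau L^{C_1})\,\mathbb EW_H^*-1-O(HN\eta).$$

Take $C\ge C_1+1$. ∎

## Appendix D: Proof of Theorem 2

Feasibility follows from Theorem 1. Flow control admits nothing when $Q_i>VU_i'(0)$, which gives the queue bound.

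We use the drift-plus-penalty method of [3]. Let $\mathcal L(t)=\frac12(\|Q(t)\|_2^2+\|Z(t)\|_2^2)$, and let $\mathbb E_t$ be expectation given the queues. Squaring the queue updates gives

$$\mathbb E_t\mathcal L(t+1)-\mathcal L(t)\le B_0+\sum_iQ_iA_i-\sum_aZ_a\gamma_a-\mathbb E_t\Big[\chi\sum_iI_i(Q_iR_i-Z\cdot u_i)\Big],$$

where $2B_0=N(R_{\max}^2+A_{\max}^2)+\sum_a(1+\gamma_a^2)$.

The sum inside the last expectation is at least $\hat W-\sum_iR_i$. Also $\mathbb E_t(W^*)^2\le H$, so $\mathbb E_t(W^*-H)^+\le1$. Since $HN\eta=1$, Lemma 3 shows that the last expectation is at least

$$\alpha\,\mathbb E_tW^*-NR_{\max}-O(1).$$

For any $x\in\Lambda\cap[0,A_{\max}]^N$, Definition 2 gives $\mathbb E_tW^*\ge\sum_iQ_ix_i-\sum_aZ_a\gamma_a$. Comparing the flow control decision with $A_i=\alpha x_i$, we obtain

$$\mathbb E_t\mathcal L(t+1)-\mathcal L(t)-V\sum_iU_i(A_i)\le B_1-V\sum_iU_i(\alpha x_i),$$

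where $B_1=B_0+NR_{\max}+O(1)$. Sum over $t<T$ and apply Jensen's inequality. Since $U_i(\alpha x_i)\ge\alpha U_i(x_i)$, the utility bound follows.

The same sum gives $\mathbb E\mathcal L(T)=O(T)$, with a constant that depends on the network and on $V$. Thus $\mathbb EZ_a(T)/T\to0$. The true interference accumulated before time $T$ is at most $T\gamma_a+Z_a(T)$, which proves the average constraint.

For Rayleigh fading, take $R_{\max}=2D$ and apply Lemma 1 with $\max(D,q_{\max})$ in place of $D$. ∎

## Appendix E: Proofs of Theorems 3 and 4

In both proofs we condition on the public randomness and average at the end. Private randomness is treated as part of a pair's input. We write $\mathrm{Ent}$ for entropy in nats. A prefix-free transcript over an alphabet of size $A$ has entropy at most $\ln A$ times its expected length.

*Proof of Theorem 3:* A centralized scheduler can choose up to $\lfloor\sqrt N\rfloor$ pairs with $s_{i1}\le N^{-1/2}$. The number of such pairs is binomial with mean $\Theta(\sqrt N)$, so the expected sum rate is $\Omega(\sqrt N)$.

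Refine the transcript of a protocol by recording the two smallest sender indices in each collision. The refined transcript $\pi$ has $\mathrm{Ent}(\pi)=O(\mathbb EM\ln N)$. Each of its values is a product event in the private inputs, so the inputs remain independent given $\pi$.

Let $b_i(\pi)$ be the conditional essential supremum of $I_is_{i1}$. Independence and feasibility imply $\sum_ib_i(\pi)\le1$. The number of active pairs is at most $Y=\sum_i\mathbf 1\{s_{i1}\le b_i(\pi)\}$.

For fixed $b$ with $\sum_ib_i\le1$, the unconditional law gives

$$\mathbb E\exp\Big(\sum_i\mathbf 1\{s_{i1}\le b_i\}\Big)\le\prod_i\big(1+(e-1)b_i\big)\le e^2.$$

Hence $\mathbb E[e^Y\mid\pi]\le e^2/\mathbb P(\pi)$, and Jensen's inequality gives $\mathbb EY\le2+\mathrm{Ent}(\pi)$. Finally,

$$\sum_iI_iR_i\le Y\ln N+\sum_i(h_i-\ln N)^+,$$

and the last sum has mean one. ∎

*Proof of Theorem 4:* Let $n=2^k$ and $T=5kN$. Index the pairs by $(j,y)\in\{1,\dots,k\}\times\{1,\dots,n\}$, and put

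$$(a_{jy},b_{jy})=\begin{cases}(N+y,\ \ y^2),&j<k,\\[2pt] \big(T-(k-1)(N+y),\ \ -(k-1)y^2\big),&j=k.\end{cases}$$

Pair $(j,y)$ has interference size $(a_{jy}+N^{-4}b_{jy})/T$. It is ON with probability $1/2$. Its rate is $a_{jy}/T$ when ON and zero otherwise. The $k$ pairs with the same $y$ form a *team*. A team has total size one, and it has sum rate one when all its members are ON.

For every set of pairs, $|N^{-4}\sum b|<1$. So every feasible set has $\sum a\le T$. Suppose equality holds. Then $\sum b\le0$, so the set contains a pair $(k,y)$. It contains only one, since $a_{ky}>T/2$.

Its other pairs, with indices $y_1,\dots,y_p$, satisfy $\sum_l(N+y_l)=(k-1)(N+y)$. As $N=kn$, this forces $p=k-1$ and $\sum_ly_l=(k-1)y$. Then $\sum_l(y_l-y)^2=\sum b\le0$, so the set is a team.

A feasible schedule thus has sum rate at most $1-1/T$ unless it contains a fully ON team. Such a team exists with probability $1-(1-1/n)^n>0.6$. The permitted loss is at most $1/(4T)$, so the protocol must schedule a fully ON team with probability at least $1/3$.

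Refine the transcript by recording, in each mini-slot, the number of senders for each $j$. Append the index $Y$ of the scheduled pair with $j=k$, taking $Y=1$ if there is none. The result $\pi$ satisfies

$$\mathrm{Ent}(\pi)\le(k\,\mathbb EM+1)\ln(n+1).$$

Given $\pi$, the $k$ groups of inputs are independent. Let $p_{jy}$ be the conditional probability that $(j,y)$ is ON. Then

$$\sum_y\mathbb E\prod_jp_{jy}=1,\qquad \prod_j2p_{jy}\ge1-\sum_j|2p_{jy}-1|.$$

Applying the second relation to all $y\ne Y$ gives

$$\mathbb E\prod_jp_{jY}\le\frac1n+\frac1n\,\mathbb E\sum_{j,y}|2p_{jy}-1|\le\frac{1+\sqrt{2N\,\mathrm{Ent}(\pi)}}{n}.$$

The last step uses the Cauchy–Schwarz and Pinsker inequalities. It also uses the fact that the mutual informations between $\pi$ and the independent ON indicators sum to at most $\mathrm{Ent}(\pi)$.

The left side is at least the success probability. The average of $\mathrm{Ent}(\pi)$ is therefore $\Omega(n/k)$, and $\mathbb EM=\Omega(n/k^3)=\Omega(N/\ln^4N)$. ∎
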